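# ELLIPTIC EQUATIONS WITH GRADIENT CONSTRAINTS ON SMALL SETS: PENALTY TERMS AND ANALYTIC CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $\max\{-\Delta u-f,\,|\nabla u|-g\}=0$, with a positive $C^1$ source, is studied when the bound acts only on a small set. In dimension $d\ge3$, the linear and the quadratic penalization of this equation are themselves limits of constrained problems, with bounds independent of $f$. In dimension one the linear penalization is never such a limit. In the plane, consider a constraint on a compact set, violated at every point of the set by the unconstrained solution. It has an effect if and only if the set has positive analytic capacity. Dilute planar arrays of inclusions with bound zero produce the term $\gamma|\nabla u|$, where $\gamma$ is $4\pi$ times the analytic capacity per unit area.

**Mathematics Subject Classification.** 35B27, 35J87, 30C85.

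**Keywords and phrases.** Gradient constraints, regularization, homogenization, removable sets, analytic capacity.

## 1. INTRODUCTION

This paper is concerned with the dependence on $g$ of the solution $u=S_gf$ of

$$\max\{-\Delta u-f,\ |\nabla u|-g\}=0\ \text{ a.e. in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain and $f>0$. The problem goes back to Evans [7]; see [14] for later regularity theory. Griesse and Kunisch [11] solve it numerically through the regularizations

$$-\Delta u+\gamma\,(|\nabla u|-g)^+=f, \tag{1.2}$$

$$-\Delta u+\gamma\,(|\nabla u|^2-g^2)^+=f, \tag{1.3}$$

with $u=0$ on $\Gamma$. They use (1.2) for $d=1$ and (1.3) for $d\ge2$. In their Examples 4.2 and 4.4 the bound drops to a small value on a part of $\Omega$.

We ask how small this part can be if the constraint is still to have an effect, and what the joint effect of many small parts is. In the control interpretation of (1.1), $g$ is a proportional cost of intervention. The question is thus what one gains by being allowed to intervene on a small set only.

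It turns out that the joint effect is a penalty term. We prove the following for positive $f\in C^1(\overline\Omega)$.

- For $d\ge2$, well separated inclusions of finitely many shapes, with positive bounds and total surface scale of order one, produce a limit equation $-\Delta u+H(x,\nabla u)=f$. The function $H$ is given by a cell problem (Theorem 3.6).
- For $d\ge3$, let $H\ge0$ be continuous, convex in $p$, and zero at $p=0$. One sequence of smooth bounds then makes the solutions of (1.1) converge to the solution of $-\Delta u+H(x,\nabla u)=f$, for every $f$ for which a strong solution exists (Theorem 3.8). This covers (1.2) and (1.3). For $d=1$, (1.2) is never such a limit (Corollary 2.3).
- For $d=2$, an inclusion $K$ with bound zero has the cell function $4\pi\operatorname{cap}(K)|p|$, where $\operatorname{cap}$ is analytic capacity. For a constant bound $g>0$ the cell function is comparable to $\operatorname{cap}(K)(|p|-g)^+$ (Theorem 4.2).
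- For $d=2$, a constraint on a compact set $E\subset\Omega$, violated throughout $E$ by the unconstrained solution, is negligible if and only if $\operatorname{cap}(E)=0$ (Theorem 4.4).

It is essential that the bounds do not depend on $f$. For a single $f$, the solution $u$ of (1.2) trivially solves (1.1) with the bound $\max\{g,|\nabla u|\}$.

The closest earlier results concern constraints on $u$ itself. Small holes or obstacles produce a term of order zero, governed by Newtonian capacity [4, 5, 15]. Our construction of correctors follows the pattern of [4]. The use of thin wires for $d\ge3$ is suggested by the closure theorem for diffusion functionals in [2]. Oscillating gradient constraints have been studied for variational problems [3]. These differ from (1.1) when $g$ is not constant [16], and they do not see the arrays considered here. Defects in first-order Hamilton–Jacobi equations are treated in [1]. In the plane we use a real, one-sided form of the duality of Garabedian and Havinson [8, 12], Vitushkin's localization device [18], and Tolsa's theorem [17]. We know of no earlier connection between (1.1) and analytic capacity.

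Section 2 treats the one-dimensional case. Section 3 contains the results for general $d\ge2$ and for $d\ge3$, and Section 4 the planar results. Open questions are listed in Section 5, and quoted theorems in the Appendix.

Two tools are used throughout. The first is the weak maximum principle: if $y\in H^1_0(\Omega)$ and $-\Delta y+b\cdot\nabla y\le0$ with $b\in L^\infty$, then $y\le0$ [10, Thm. 8.1]. It yields comparison for all the semilinear equations below.

The second is a truncation. For $\eta>0$ let $\Theta_\eta$ be smooth and convex, with $\Theta_\eta(t)=0$ for $t\le\eta$ and $\Theta_\eta(t)=t-2\eta$ for $t\ge3\eta$. Then

$$\Theta_\eta(v)\ge v-2\eta,\qquad|\nabla\Theta_\eta(v)|\le|\nabla v|,\qquad-\Delta\Theta_\eta(v)\le(-\Delta v)^+. \tag{1.4}$$

**Notation.** We write $w=(-\Delta)^{-1}f$ for the unconstrained solution. For $d\ge 2$, $\Phi$ is the standard fundamental solution, with $\Delta\Phi=\delta_0$. An exponent $q>d$ is fixed. The letter $c$ stands for positive constants whose values are not tracked.

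## 2. THE ONE-DIMENSIONAL CASE

**Assumption 2.1.** *We take $\Omega=(0,1)$, sources $f\in C(\overline\Omega)$ with $f>0$, and bounds $g\in H^1(\Omega)$ with $g\ge0$.*

**Proposition 2.2.** *Suppose that $S_{g_n}f\to Tf$ pointwise for every $f$. Then either $T=(-\Delta)^{-1}$, or there are $x_0\in\Omega$ and $M$ such that $|(Tf)'(x_0)|\le M$ whenever this derivative exists.*

*Proof.* Suppose first that $\limsup_n\min_Ig_n=\infty$ for every compact interval $I\subset\Omega$. The function $\Theta_\eta(w)$ has compact support, so it satisfies the bound $g_n$ for infinitely many $n$. For these $n$ it is a subsolution of (1.2) with bound $g_n$, for every $\gamma$. Comparison and [11, Thm. 2.4] give $w-2\eta\le S_{g_n}f\le w$. Hence $Tf=w$.

Otherwise, along a subsequence, there are points $x_n\to x_0\in\Omega$ with $g_n(x_n)\le M$. The functions $S_{g_n}f+x^2\max f$ are convex and converge pointwise. Therefore $(S_{g_n}f)'(x_n)\to(Tf)'(x_0)$ if the latter exists. □

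**Corollary 2.3.** *For $\gamma>0$, the solution operator of (1.2) is not a pointwise limit of operators $S_{g_n}$.*

*Proof.* Given $x_0$, choose a smooth $y$ with $y''<0$, $y(0)=y(1)=0$ and $y'(x_0)\ne0$. For $t>0$, the function $u=ty$ solves (1.2) with a positive continuous source. For large $t$ we have $|u'(x_0)|>\max\{M,g(x_0)\}$, which excludes both alternatives. □

## 3. THE MULTI-DIMENSIONAL CASE

**Assumption 3.1.** *From now on $d\ge2$, and $f\in C^1(\overline\Omega)$ is positive on $\overline\Omega$. Bounds on $\Omega$ are nonnegative functions in $C^2(\overline\Omega)$.*

By [11, Prop. 3.2, Thm. 3.4], the solutions of (1.3) converge uniformly to $S_gf\in W^{1,\infty}(\Omega)\cap W^{2,q}_{\rm loc}(\Omega)$ as $\gamma\to\infty$.

### 3.1. Constraints on compact sets

Let

$$\mathcal V=\{v\in W^{2,q}(\Omega)\cap H_0^1(\Omega):\ v\ge0,\ -\Delta v\le f\}.$$

Every $v\in\mathcal V$ lies in $C^1(\overline\Omega)$ and satisfies $v\le w$ and $\int|\nabla v|^2\le\int fw$. Given a compact set $E\subset\Omega$ and a bound $g$, we call $v\in\mathcal V$ *admissible* if $|\nabla v|\le g$ in some neighborhood of $E$. We define

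$$u_E=\sup\{v:\ v\text{ admissible}\}.$$

The next lemma shows that $u_E$ is the solution of (1.1) with the bound set to $+\infty$ off $E$.

**Lemma 3.2.** *Let $g_n\ge g$ be an increasing sequence of bounds, each equal to $g$ near $E$. Suppose that $g_n\to\infty$ uniformly outside every neighborhood of $E$. Then $S_{g_n}f\uparrow u_E$, and each $S_{g_n}f$ is a uniform limit of admissible functions.*

*Proof.* Any $v\in\mathcal V$ with $|\nabla v|\le g_n$ in $\Omega$ is a subsolution of (1.3) with bound $g_n$. Hence $v\le S_{g_n}f$. By (1.4), $\Theta_\eta(S_{g_n}f)$ is such a function, and it is admissible. So $S_{g_n}f$ increases with $n$ and is at most $u_E$. Conversely, every admissible $v$ satisfies $|\nabla v|\le g_n$ in $\Omega$ for large $n$. □

### 3.2. The cell problem

**Definition 3.3.** An *inclusion* is a pair $(K,g)$, where $K\subset\overline B_1$ is compact and $g\ge0$ is smooth on $\mathbb R^d$. A *corrector* for $p\in\mathbb R^d$ is a function $U\in W^{2,q}_{\rm loc}(\mathbb R^d)$ such that

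$$\Delta U\ge0,\quad\Delta U\text{ has compact support},\quad\nabla U\to p\text{ at infinity},\quad|\nabla U|\le g\text{ near }K.$$

The *cell function* of the inclusion is

$$H(p)=\inf\Big\{\int\Delta U:\ U\text{ a corrector for }p\Big\}.$$

The inclusion is *stable* if for every $\eta>0$ there is $\delta>0$ with the following property. For all $p$, if $U$ satisfies the conditions above with $\Delta U\ge0$ weakened to $\Delta U\ge-\delta\chi_{B_3}$, then $\int\Delta U\ge H(p)-\eta(1+|p|)$.

By Liouville's theorem, a corrector equals $p\cdot x+\Phi*\Delta U$ up to a constant.

Fix $\zeta\in C_c^\infty(B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$. Fix a radial $\sigma\in C_c^\infty(B_4\setminus\overline B_{3/2})$ with $\sigma\ge2|\nabla\zeta|+3|\Delta\zeta|$, and put $\kappa=\int\sigma$. By Newton's theorem, $\Phi*\sigma$ is constant on $B_{3/2}$. Moreover,

$$\psi(0)=0,\ \ |\nabla\psi|\le\eta\text{ on }B_3\quad\Longrightarrow\quad|2\nabla\zeta\cdot\nabla\psi+\psi\Delta\zeta|\le\eta\sigma. \tag{3.1}$$

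The error made in cutting off $\psi$ can thus be compensated by a positive charge that exerts no field on $K$.

**Lemma 3.4.** *The cell function is convex, nonnegative and $\kappa$-Lipschitz, and $H(0)=0$. If $g>0$, the inclusion is stable.*

*Proof.* Convex combinations of correctors are correctors, and $0$ is a corrector for $p=0$. If $U$ is a corrector for $p$, then by (3.1)

$$U+(1-\zeta)\,p'\cdot x+|p'|\,\Phi*\sigma$$

is a corrector for $p+p'$. Hence $H(p+p')\le H(p)+\kappa|p'|$.

Now let $g_0=\min_{\overline B_2}g>0$ and $\Delta U\ge-\delta\chi_{B_3}$. Since $|\nabla\Phi*\chi_{B_3}|\le1$ on $B_2$, the function $(U+\delta\,\Phi*\chi_{B_3})/(1+\delta/g_0)$ is a corrector for $p/(1+\delta/g_0)$. Therefore $\int\Delta U+\delta|B_3|\ge H(p)-\kappa\delta|p|/g_0$. □

### 3.3. Dilute arrays

**Assumption 3.5.** *Finitely many stable inclusions $(K_k,g_k)$ with cell functions $H_k$ are given. For each $\varepsilon$ in a null sequence, we are given points $x_j\in\Omega$ at distance at least $2\varepsilon$ from each other and from $\Gamma$, types $k(j)$, and radii $r_j>0$. They satisfy $r_j^{d-1}\le c\,\varepsilon^d$ and*

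$$\sum_{k(j)=k}r_j^{d-1}\,\delta_{x_j}\rightharpoonup\rho_k\,dx\quad\text{in }C(\overline\Omega)^*\text{ for each }k.$$

Let $E_\varepsilon=\bigcup_j(x_j+r_jK_{k(j)})$, with the bound $g_{k(j)}((x-x_j)/r_j)$ near the $j$-th piece. Put $u_\varepsilon=u_{E_\varepsilon}$.

The densities $\rho_k$ are bounded. Set $H(x,p)=\sum_k\rho_k(x)H_k(p)$ and consider

$$-\Delta u+H(x,\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{3.2}$$

We can write $H(x,\nabla u)=b\cdot\nabla u$ with $|b|\le c$. The estimates [10, Thms. 9.1, 9.13], the Leray–Schauder theorem and comparison therefore give a unique solution $u\in W^{2,q}(\Omega)\cap H^1_0(\Omega)$, and $u\ge0$.

**Theorem 3.6** (convergence as $\varepsilon\to0$). *Under Assumptions 3.1 and 3.5, $u_\varepsilon$ converges uniformly to the solution $u$ of (3.2).*

*Proof.* Write $D_j=B(x_j,\varepsilon)$ and

$$\zeta_j(x)=\zeta\big((x-x_j)/r_j\big),\qquad\sigma_j(x)=r_j^{-1}\sigma\big((x-x_j)/r_j\big).$$

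Then (3.1) holds for $\zeta_j,\sigma_j$ on $B(x_j,3r_j)$, and $\int\sigma_j=\kappa r_j^{d-1}$. The balls $D_j$ are disjoint and $\max_jr_j/\varepsilon\to0$. All terms $o(1)$ below are uniform in $j$. It suffices to prove each of the two bounds along a subsequence of an arbitrary subsequence.

*Upper bound.* Let $v_\varepsilon$ be admissible for $E_\varepsilon$, and let $\lambda_\varepsilon=f+\Delta v_\varepsilon\ge0$. Testing with cutoff functions shows that $\lambda_\varepsilon$ is bounded in $L^1_{\rm loc}$. We may assume that $v_\varepsilon\rightharpoonup v$ in $H^1_0(\Omega)$. By Theorem C, applied to $v_\varepsilon+c|x|^2$, and by the $H^1$ bound, $\nabla v_\varepsilon\to\nabla v$ in $L^1(\Omega)$.

Let $m_j=\int_{D_j}\lambda_\varepsilon$. Let $\bar p_j$ and $a_j$ be the means of $\nabla v_\varepsilon$ and $|\nabla v_\varepsilon|$ over $D_j$. In $D_j$ write

$$v_\varepsilon=\psi_j+\Phi*(\lambda_\varepsilon\chi_{D_j}),\qquad\Delta\psi_j=-f.$$

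The gradient of the potential has mean modulus at most $c\,m_j\varepsilon^{1-d}$ over $D_j$. Put

$$p_j=\nabla\psi_j(x_j),\qquad\eta_j=\sup_{B(x_j,3r_j)}|\nabla\psi_j-p_j|,\qquad b_j=1+a_j+m_j\varepsilon^{1-d}.$$

Interior estimates for the equation $\Delta\nabla\psi_j=-\nabla f$ give

$$|p_j-\bar p_j|\le c\,(m_j\varepsilon^{1-d}+\varepsilon),\qquad|p_j|\le c\,b_j,\qquad\eta_j\le c\,\frac{r_j}{\varepsilon}\,b_j. \tag{3.3}$$

Let $\ell_j$ be the first-order Taylor polynomial of $\psi_j$ at $x_j$, and define on $\mathbb R^d$

$$U=\ell_j+\Phi*(\lambda_\varepsilon\chi_{D_j})+\zeta_j(\psi_j-\ell_j)+\eta_j\,\Phi*\sigma_j.$$

Near the $j$-th piece, $U$ and $v_\varepsilon$ differ by a constant. By (3.1), $\Delta U\ge-\zeta_jf$. Furthermore $\nabla U\to p_j$ at infinity, and $\int\Delta U=m_j+\kappa\eta_jr_j^{d-1}$.

Stability now applies to $y\mapsto r_j^{-1}U(x_j+r_jy)$, with $\delta=r_j\max f$. It gives

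$$m_j\ge r_j^{d-1}\big(H_{k(j)}(p_j)-o(1)\,b_j\big).$$

Using (3.3) and $r_j^{d-1}\varepsilon^{1-d}\le c\varepsilon$, we obtain

$$(1+c\varepsilon)\,m_j\ge r_j^{d-1}\big(H_{k(j)}(\bar p_j)-o(1)(1+a_j)\big). \tag{3.4}$$

Multiply (3.4) by $\omega(x_j)$, where $0\le\omega\in C_c^\infty(\Omega)$, and sum over $j$. The left side is at most $\int\omega\lambda_\varepsilon+o(1)$. On the right, $\sum_jr_j^{d-1}(1+a_j)$ is bounded. For every vector field $P\in C(\overline\Omega)^d$ we have

$$\sum_jr_j^{d-1}|\bar p_j-P(x_j)|\le c\,\|\nabla v_\varepsilon-P\|_{L^1}+o(1).$$

Let $\varepsilon\to0$, using Assumption 3.5, and then let $P\to\nabla v$ in $L^1$. This gives $f+\Delta v\ge H(x,\nabla v)$ in the sense of distributions. By comparison, $v\le u$.

If $B(x,s)\subset\Omega$, then $v_\varepsilon(x)$ is at most $cs^2$ plus the mean of $v_\varepsilon$ over $B(x,s)$. For fixed $s$ these means converge uniformly in $x$. Near $\Gamma$ we have $v_\varepsilon\le w$ and $u\ge0$. Hence $\limsup_\varepsilon\max(v_\varepsilon-u)\le0$. Since $v_\varepsilon$ was arbitrary, $\limsup_\varepsilon\sup(u_\varepsilon-u)\le0$.

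*Lower bound.* Fix $t\in(0,1)$ and put $\tilde u=(1-t)u$. By convexity,

$$-\Delta\tilde u+H(x,\nabla\tilde u)\le(1-t)f.$$

Fix $\eta>0$ and a finite $\eta$-net in the range of $\nabla\tilde u$. For each type $k$ and each net point $p$, choose a corrector $p\cdot y+\Phi*\mu$ with $\int\mu\le H_k(p)+\eta$.

For each $j$ let $p_j$ be a net point within $\eta$ of $\nabla\tilde u(x_j)$. With the density $\mu$ that belongs to $k(j)$ and $p_j$, set

$$n_j=r_j^{-1}\mu\big((\cdot-x_j)/r_j\big)+2\eta\sigma_j,\qquad\bar n_j=\frac{\int n_j}{|D_j|}\,\chi_{D_j}.$$

Then $\int n_j\le r_j^{d-1}\big(H_{k(j)}(\nabla\tilde u(x_j))+(1+3\kappa)\eta\big)$. Hence $h_\varepsilon=\sum_j\bar n_j$ is bounded in $L^\infty$. Along a subsequence it converges weakly$^*$ to some

$$h\le H(x,\nabla\tilde u)+(1+3\kappa)\,\eta\sum_k\rho_k.$$

We take $\eta$ so small that the last term is at most $t\min f$. Then

$$\Delta\tilde u-h\ge-f. \tag{3.5}$$

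From here on, constants may depend on $\eta$. Let $z_\varepsilon\in H^1_0(\Omega)$ solve $\Delta z_\varepsilon=h_\varepsilon-h$. Then $z_\varepsilon\rightharpoonup0$ in $W^{2,q}(\Omega)$, so $z_\varepsilon\to0$ in $C^1(\overline\Omega)$.

Put $e_j=\Phi*(n_j-\bar n_j)$. The support of $n_j$ lies in $B(x_j,cr_j)$, and $n_j$ and $\bar n_j$ have the same mass. By Newton's theorem,

$$|e_j(x)|+|\nabla e_j(x)|\le c\,\varepsilon^dr_j\,|x-x_j|^{-d}\qquad\text{for }x\in\overline\Omega\setminus D_j.$$

The sum of these terms over all $j$ with $x\notin D_j$ is at most $c|\log\varepsilon|\max_jr_j=o(1)$. In $D_j$ we have

$$|e_j|\le c\,r_j|\log r_j|+c\,\varepsilon^2|\log\varepsilon|,\qquad|\nabla\Phi*\bar n_j|\le c\,\varepsilon.$$

Therefore $v_0=\tilde u+z_\varepsilon+\sum_je_j$ tends to $\tilde u$ uniformly, and $\Delta v_0=\Delta\tilde u-h+\sum_jn_j$.

Define $\psi_j=v_0-\Phi*n_j-p_j\cdot x-c_j$, with the constant $c_j$ chosen so that $\psi_j(x_j)=0$. For small $\varepsilon$, the estimates above give $|\nabla\psi_j|\le2\eta$ on $B(x_j,3r_j)$. Also $\Delta\psi_j=\Delta\tilde u-h$ there.

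Let $v=v_0-\sum_j\zeta_j\psi_j$. By (3.1), (3.5) and $n_j\ge2\eta\sigma_j$,

$$\Delta v\ge\Big(1-\sum_j\zeta_j\Big)(\Delta\tilde u-h)\ge-f.$$

On $B(x_j,3r_j/2)$, $\nabla v$ is the gradient of the chosen corrector at $(x-x_j)/r_j$. So $v$ satisfies the bound near $E_\varepsilon$.

Finally $v\to\tilde u$ uniformly. For small $\varepsilon$ the function $\Theta_\eta(v)$ is therefore admissible, and $u_\varepsilon\ge(1-t)u-3\eta$. Let $\eta\to0$ and then $t\to0$. □

The variational problem with the same constraints behaves differently. The functions $w-\sum_j\zeta_j(w-w(x_j))$ satisfy the constraints and tend to $w$ in $H^1_0(\Omega)$. The constrained minimizers of $\int(\frac12|\nabla v|^2-fv)$ therefore tend to $w$ as well.

### 3.4. Penalized equations as limits of constrained equations

For $d\ge3$ segments are polar. A subharmonic function can be lowered along them at almost no cost in mass. We use this to prescribe the cell function.

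**Lemma 3.7** (stars). *Let $d\ge3$. Let $y_1,\dots,y_m\in\overline B_1\setminus\{0\}$ have distinct directions, let $c_i\ge0$, and put*

$$M(p)=\max\{0,\ -p\cdot y_1-c_1,\ \dots,\ -p\cdot y_m-c_m\}.$$

*There are inclusions $(K_R,g_R)$ with $g_R>0$, and numbers $\rho_R>0$, such that their cell functions satisfy $\rho_RH_R\to M$ locally uniformly as $R\to0$.*

*Proof.* Let $2R<\min_i|y_i|$, $a=R^2$, $n_i=y_i/|y_i|$ and $Z_i=[Rn_i,y_i]$. Put

$$K_R=\overline B_a\cup\bigcup_i[0,y_i],\qquad\rho_R=\frac1{(d-2)|\partial B_1|\,a^{d-2}}.$$

Let $\tau$ be smooth and nondecreasing, with $\tau=0$ on $(-\infty,3/2]$ and $\tau=1$ on $[2,\infty)$. Choose a smooth $\beta$ that vanishes on $B_R$ and equals $c_i\tau(x\cdot n_i/R)$ near $Z_i$. Set $g_R=(|\nabla\beta|^2+R^2)^{1/2}$. By convexity it suffices to prove convergence for each $p$. We write $M=M(p)$.

*Lower bound.* Let $U=p\cdot x+\Phi*\mu$ be a corrector. Since $\Phi<0$, we have $U(y_i)\le p\cdot y_i$. Integrating $|\nabla U|\le|\nabla\beta|+R$ along $[0,y_i]$ and then within $\overline B_a$ gives

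$$U\le p\cdot y_i+c_i+2R\quad\text{on }\overline B_a.$$

By Newton's theorem, the mean of $U$ over $\partial B_a$ is at least $-\rho_R\int\mu$. Hence $\rho_RH_R(p)\ge M-2R$.

*Upper bound.* Given $\eta>0$, let $R$ be so small that $2R|p|+(M+2\eta)R^{d-2}<\eta$. The function

$$V=p\cdot x-(M+2\eta)\min\{1,(a/|x|)^{d-2}\}$$

is subharmonic, and $\Delta V$ has mass $(M+2\eta)/\rho_R$.

Let $N$ be the union of $B_R$ and of thin disjoint open neighborhoods of the segments $Z_i$. Define $T=-M-\eta$ on $\overline B_R$. Near $Z_i$, with $\xi=x\cdot n_i$, define

$$T=-M-\eta-c_i\tau(\xi/R)+\Lambda\big((\xi-R)^+\big)^3|x-\xi n_i|^2.$$

These definitions agree where they overlap. For large $\Lambda$, $T$ is a subharmonic $C^2$ function on $N$. On $K_R$ we have $|\nabla T|=|\nabla\beta|<g_R$.

On $\overline B_a$ we have $V<T$. On $\partial B_R\cup\bigcup_iZ_i$ we claim that

$$T\le p\cdot x-\eta+2R|p|<V.$$

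The first inequality is clear for $|x|\le2R$. On the rest of $Z_i$ it follows from $-M-c_i\le\min\{0,p\cdot y_i\}\le p\cdot x$. The second follows from the choice of $R$. So $V>T$ on $\partial N$ if the neighborhoods of the $Z_i$ are thin enough.

Let $P<0$ be the potential of length measure on the segments $[0,y_i]$. It equals $-\infty$ on them and is harmonic elsewhere. For small $s>0$, the function $W=V+sP$ satisfies $W>T$ on $\partial N$. By upper semicontinuity, $W<T$ near $K_R$. Choose $\delta>0$ with $W-T>3\delta$ on $\partial N$, and put

$$U=T+2\delta+\Theta_\delta(W-T)\ \text{ in }N,\qquad U=W\ \text{ outside }N.$$

This function is $C^2$ and subharmonic, and it equals $T+2\delta$ near $K_R$. It is thus a corrector, with $\int\Delta U=(M+2\eta)/\rho_R+s\sum_i|y_i|$. Letting $s\to0$ gives $\rho_RH_R(p)\le M+2\eta$. □

**Theorem 3.8** (realization of convex Hamiltonians). *Let $d\ge3$. Let $H\in C(\overline\Omega\times\mathbb R^d)$ be convex in $p$, with $H\ge0$ and $H(x,0)=0$. There are positive functions $g_n\in C^\infty(\overline\Omega)$ with the following property. Whenever $f$ is as in Assumption 3.1 and (3.2) has a solution $Tf\in W^{2,q}(\Omega)\cap H^1_0(\Omega)$,*

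$$S_{g_n}f\to Tf\quad\text{uniformly in }\Omega.$$

*For (1.2) and (1.3), with any $\gamma>0$ and any bound $g$, this holds for all $f$ as in Assumption 3.1.*

*Proof.* For fixed $x$, the function $H(x,\cdot)$ is a supremum of affine functions that are nonpositive at $0$. It is therefore a locally uniform limit of positive multiples of functions $M$ as in Lemma 3.7. Distinct directions are obtained by a small perturbation.

Partition $\Omega$ by small half-open cubes $Q_k$. By uniform continuity and Lemma 3.7, we find

$$H^m(x,p)=\sum_k\rho_k\,\chi_{Q_k}(x)H_k(p),\qquad|H^m-H|\le1/m\ \text{ on }\Omega\times B_m.$$

Here the $\rho_k>0$ are constants and the $H_k$ belong to inclusions with positive bounds. Each $H^m$ arises from an array as in Assumption 3.5. Take the points of $2\varepsilon\mathbb Z^d\cap\Omega$ at distance at least $2\varepsilon$ from $\Gamma$, with type $k$ and $r_j^{d-1}=\rho_k(2\varepsilon)^d$ when $x_j\in Q_k$.

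Let $u=Tf$, and let $u^m$ solve (3.2) with $H^m$. Since $\nabla u$ is bounded, $-\Delta u+H^m(x,\nabla u)\to f$ in $L^\infty$. We also have $H^m(x,tp)\le tH^m(x,p)$ for $0\le t\le1$, and the reverse inequality for $t\ge1$. For large $m$, comparison therefore gives $(1-\eta)u\le u^m\le(1+\eta)u$. So $u^m\to u$ uniformly.

Next suppose that $|u_\varepsilon-u|\le\eta$ for some array. Let $g^{(l)}$ be smooth positive bounds as in Lemma 3.2 for $E_\varepsilon$. The compact sets $\{S_{g^{(l)}}f\le u-2\eta\}$ decrease and have empty intersection. Hence $|S_{g^{(l)}}f-u|\le2\eta$ for large $l$.

Among the sources for which $Tf$ exists, choose a sequence $f_1,f_2,\dots$ that is dense in the supremum norm. By the two preceding paragraphs and Theorem 3.6, there are bounds $g_n$ with

$$|S_{g_n}f_i-Tf_i|\le1/n\quad\text{for }i\le n.$$

If $f\le(1+\eta)f'$, then $S_{g_n}f\le(1+\eta)S_{g_n}f'$ and $Tf\le(1+\eta)Tf'$. This follows by dividing subsolutions by $1+\eta$. The convergence therefore extends from the $f_i$ to all $f$ for which $Tf$ exists.

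For (1.2), existence follows as for (3.2). For (1.3) it is [11, Prop. 3.2]. □

## 4. THE PLANAR CASE

We identify $\mathbb R^2$ with $\mathbb C$. The definition and the basic properties of $\operatorname{cap}$ are recalled in Appendix A. A *regular set* is a finite union of disjoint closed Jordan domains with smooth boundaries.

### 4.1. Duality

For a regular set $D$, let $\Xi(D)$ be the set of real measures $\xi$ on $D$ that have mass zero on each component and satisfy $\Phi*\xi\le1$ a.e. in $\mathbb C$.

For such $\xi$, the function $2\partial(\Phi*\xi)$ has no periods outside $D$. Hence $\Phi*\xi=\operatorname{Re}F$ there, with $F$ analytic and

$$F(z)=-\frac1{2\pi z}\int y\,d\xi(y)+O(|z|^{-2}).$$

Since $\operatorname{Re}F\le1$, the function $\varphi=F/(2-F)$ satisfies

$$|\varphi|\le1,\qquad\varphi(\infty)=0,\qquad F=\frac{2\varphi}{1+\varphi}. \tag{4.1}$$

**Lemma 4.1.** *Let $D$ be regular, $K\subset\operatorname{int}D$ compact, $v_0\in C^2(\mathbb C)$ and $M\ge0$. Suppose that $-\int v_0\,d\xi\le M$ for all $\xi\in\Xi(D)$. Then for each $\eta'>0$ there are $0\le\mu\in C_c^\infty(\mathbb C)$ with $\int\mu\le M+\eta'$ and $v\in C^2(\mathbb C)$ such that*

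- *$v\ge v_0+\Phi*\mu$, with equality outside $D$;*
- *$-\Delta v\le(-\Delta v_0)^+$;*
- *$\nabla v=0$ near $K$.*

*Proof.* Consider the convex subset of $C(D)$ formed by the functions $\Phi*\mu-\ell$, where $\ell$ is locally constant, $0\le\mu\in C_c^\infty(\mathbb C)$ and $\int\mu\le M$. We claim that $-v_0$ lies in its closure.

We may assume $M>0$, after increasing $M$ slightly. If the claim fails, the Hahn–Banach theorem gives a measure $\xi$ on $D$, with mass zero on each component, such that

$$M\operatorname*{ess\,sup}(\Phi*\xi)^+<-\int v_0\,d\xi.$$

Choose $s>\operatorname{ess\,sup}(\Phi*\xi)^+$ with $Ms<-\int v_0\,d\xi$. Then $\xi/s\in\Xi(D)$ violates the hypothesis. This proves the claim.

Take a regular set $D'\subset\operatorname{int}D$ with $K\subset\operatorname{int}D'$. Extend the Green function of $\mathbb C\setminus D'$ with pole at infinity by zero, mollify it, and multiply it by a constant. We obtain $G=\Phi*\mu_0+\text{const}$, with $0\le\mu_0\in C_c^\infty(\mathbb C)$, $G=0$ near $K$, and $G\ge5$ on $\partial D$.

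Given $\eta>0$, the claim provides $\mu_1$ and $\ell$ with $|v_0+\Phi*\mu_1-\ell|<\eta$ on $D$. Put $\mu=\mu_1+\eta\mu_0$ and $v_1=v_0+\Phi*\mu$. After adding a constant to $\ell$, we have $v_1<\ell+\eta$ near $K$ and $v_1>\ell+4\eta$ on $\partial D$. Define

$$v=\ell+2\eta+\Theta_\eta(v_1-\ell)\ \text{ on }D,\qquad v=v_1\ \text{ outside }D.$$

For small $\eta$, the assertions follow from (1.4). □

**Theorem 4.2** (the cell function). *Let $d=2$, and let $(K,g)$ be an inclusion with constant $g\ge0$. With the absolute constant $A$ of Theorem B,*

$$\frac{2\pi}A\operatorname{cap}(K)\,(|p|-g)^+\le H(p)\le4\pi\operatorname{cap}(K)\,(|p|-g)^+.$$

*If $g=0$, then $H(p)=4\pi\operatorname{cap}(K)\,|p|$, and the inclusion is stable.*

*Proof. Upper bound.* Let $g=0$, and let $D$ be regular with $K\subset\operatorname{int}D$. For $\xi\in\Xi(D)$, (4.1) gives $|F'(\infty)|=2|\varphi'(\infty)|\le2\operatorname{cap}(D)$. Hence

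$$-\int p\cdot y\,d\xi(y)\le4\pi|p|\operatorname{cap}(D).$$

Lemma 4.1 with $v_0=p\cdot x$ provides correctors. Shrinking $D$, we get $H(p)\le4\pi|p|\operatorname{cap}(K)$.

For $|p|>g>0$, add the linear function $g\,p\cdot x/|p|$ to a corrector with bound zero for $(1-g/|p|)p$. For $|p|\le g$, use $p\cdot x$.

*Equality and stability for $g=0$.* Suppose that $\mu=\Delta U\ge-\delta\chi_{B_3}$ has compact support, that $\nabla U\to p$ at infinity, and that $\nabla U=0$ near $K$. Let $\eta\in(0,1)$. Choose $\varphi$ analytic off $K$ with

$$|\varphi|\le1-\eta,\qquad\varphi(\infty)=0,\qquad\bar p\,\varphi'(\infty)=(1-\eta)|p|\operatorname{cap}(K).$$

Put $F=2\varphi/(1+\varphi)$ off $K$, and $F=0$ on $K$. Then $\operatorname{Re}F\le1$ and $|F|\le2/\eta$.

The product $2F\partial U$ vanishes near $K$ and satisfies $\bar\partial(2F\partial U)=F\mu/2$. Since $2\partial U\to\bar p$ at infinity, Stokes' theorem on large discs gives $\int F\mu=2\pi\bar p\,F'(\infty)$. Consequently

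$$4\pi(1-\eta)|p|\operatorname{cap}(K)=\int\mu-\int(1-\operatorname{Re}F)\,\mu\le\int\mu+\delta\,(1+2/\eta)\,|B_3|.$$

With $\delta=0$ and $\eta\to0$ this is the lower bound. With $\delta>0$ small it is stability.

*Lower bound for general $g$.* Let $\nu$ be a measure on $K$ as in Theorem B. Let $p\cdot x+\Phi*\mu$ be a corrector, with $p\neq0$, and let $e=p/|p|$. On $K$ we have $-e\cdot\nabla\Phi*\mu\ge|p|-g$. Integration against $\nu$ and Fubini's theorem give

$$(|p|-g)\,\nu(K)\le\frac1{2\pi}\int|\mathcal C\nu|\,\mu\le\frac1{2\pi}\int\mu.\qquad\Box$$

Combining Theorems 3.6 and 4.2, we obtain the following.

**Corollary 4.3.** *Let $d=2$. Suppose that all bounds $g_k$ in Assumption 3.5 vanish identically, so that stability is automatic. Then $u_\varepsilon$ converges uniformly to the solution of*

$$-\Delta u+\gamma(x)|\nabla u|=f,\quad u|_\Gamma=0,\qquad\text{where }\gamma=4\pi\sum_k\rho_k\operatorname{cap}(K_k).$$

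### 4.2. Negligible sets

**Theorem 4.4.** *Let $d=2$ and let Assumption 3.1 hold. Let $E\subset\Omega$ be compact, and for $\tau>0$ put $E_\tau=\{x\in E:|\nabla w|\ge g+\tau\}$. Then*

$$c^{-1}\tau^2\operatorname{cap}(E_\tau)\le\int_\Omega(w-u_E)\,dx\le c\operatorname{cap}(E),$$

*where $c$ depends only on $\Omega$, $f$ and $d_0=\operatorname{dist}(E,\Gamma)$. In particular, if $|\nabla w|>g$ on $E$, then $u_E=w$ a.e. if and only if $\operatorname{cap}(E)=0$.*

*Proof. Upper bound.* Since $0\le u_E\le w$, we may assume that $\operatorname{cap}(E)<d_0/8$. Let $D$ be regular, with $E\subset\operatorname{int}D$ and $\operatorname{cap}(D)<d_0/8$, and such that every component of $D$ meets $E$. These components have diameter less than $d_0/2$. Hence $D\subset\Omega$ and $\operatorname{dist}(D,\Gamma)\ge d_0/2$.

Extend $w\in C^2(\overline\Omega)$ to $v_0\in C^2_c(\mathbb C)$. Let $\xi\in\Xi(D)$ and $P=\Phi*\xi$, with $F$ and $\varphi$ as in (4.1). We need three estimates, all obtained by testing the definition of $\operatorname{cap}(D)$.

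(1) For $z\notin\Omega$, the function $y\mapsto(\varphi(y)-\varphi(z))/(y-z)$ is analytic off $D$ and bounded by $4/d_0$. Its derivative at infinity is $-\varphi(z)$. Hence $|\varphi(z)|\le4\operatorname{cap}(D)/d_0\le1/2$, and so $|P(z)|\le4|\varphi(z)|\le c\operatorname{cap}(D)$.

(2) The Cauchy transform $\mathcal C\chi_D$ is bounded by $c$ and has derivative $|D|$ at infinity. Hence $|D|\le c\operatorname{cap}(D)$.

(3) Let $a=\bar\varphi/|\varphi|$ at the points of $\Omega\setminus D$ where $\varphi\ne0$, and $a=0$ elsewhere. The function $\varphi\,\mathcal Ca-\mathcal C(\varphi a)$ is bounded by $c$. It is analytic off $D$, because its $\bar\partial$-derivative vanishes there. Its derivative at infinity is $-\int_{\Omega\setminus D}|\varphi|$. Hence $\int_{\Omega\setminus D}|\varphi|\le c\operatorname{cap}(D)$.

We have $P\le1$ a.e. in $D$, and $P\le4|\varphi|$ off $D$. Since $-\Delta v_0=f>0$ in $\Omega$, the three estimates give

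$$-\int v_0\,d\xi=\int_\Omega fP-\int_{\mathbb C\setminus\Omega}P\,\Delta v_0\le c\operatorname{cap}(D).$$

Take $\mu$ and $v$ from Lemma 4.1, with $K=E$ and $\eta'=\eta$. Let $s=\max_{\overline\Omega}\Phi*\mu$. Then $v-s\le0$ on $\Gamma$, so $\Theta_\eta(v-s)$ is admissible for every bound $g$.

The maximum of $\Phi(\cdot-y)$ over $\overline\Omega$ exceeds its mean over $\Omega$ by at most $c$, uniformly in $y\in\mathbb C$. Therefore

$$\int_\Omega(w-u_E)\le\int_\Omega(s-\Phi*\mu+2\eta)\le c\,(\operatorname{cap}(D)+\eta).$$

Let $\eta\to0$ and shrink $D$.

*Lower bound.* Let $\nu$ be a measure on $E_\tau$ as in Theorem B. Its mass is at most $\operatorname{cap}(E)\le c$. For admissible $v$, put $h=w-v$ and $\lambda=-\Delta h\ge0$. On $E_\tau$,

$$\nabla w\cdot\nabla h\ge|\nabla w|\,(|\nabla w|-g)\ge\tau^2.$$

With the Green function $G$ of $\Omega$, Fubini's theorem gives

$$\tau^2\nu(E_\tau)\le\int_\Omega Q\lambda\,dy,\qquad Q(y)=\int\nabla w(x)\cdot\nabla_xG(x,y)\,d\nu(x).$$

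If $\operatorname{dist}(y,\Gamma)\ge d_0/2$, we use $\nabla_xG=-\nabla\Phi(x-y)+O(1)$ and $\nabla w(x)=\nabla w(y)+O(|x-y|)$. They give $|Q(y)|\le c\,(|\mathcal C\nu(y)|+\nu(E_\tau))\le c$ a.e. For the remaining $y$ we have $|\nabla_xG(x,y)|\le c\operatorname{dist}(y,\Gamma)$ for $x\in E$.

By Hopf's lemma, $w\ge c^{-1}\operatorname{dist}(\cdot,\Gamma)$. Hence $|Q|\le cw$ a.e., and

$$\tau^2\operatorname{cap}(E_\tau)\le c\int_\Omega w\lambda=c\int_\Omega f\,(w-v).$$

By Lemma 3.2 and monotone convergence, we may replace $v$ by $u_E$. The last assertion follows because $E_\tau=E$ for small $\tau$ when $|\nabla w|>g$ on $E$. □

### 4.3. Examples

**Example 4.5.** On a square lattice of spacing $\ell\to0$, require $\nabla u=0$ on discs of radius $\rho\ell^2$. The limit is (1.2) with $g=0$ and $\gamma=4\pi\rho$. Parallel slits of length $2\rho\ell^2$ give $\gamma=2\pi\rho$. The limit is isotropic although the slits are aligned.

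If the discs carry a constant bound $g>0$, the limiting term depends only on $|\nabla u|$. It vanishes exactly for $|\nabla u|\le g$ and grows linearly. It is thus a penalty for the original constraint.

**Example 4.6.** Suppose that $|\nabla w|>g$ on $E$. By Theorem 4.4 and [17, Thm. 1.2], the constraint has an effect exactly when $E$ carries a nonzero measure of linear growth and finite Menger curvature. If $E$ has finite length, the constraint is negligible exactly when $E$ is purely unrectifiable [6]. Thus a compact subset of a line with positive length has an effect. The four-corner Cantor set, which also has positive length [9], has none.

## 5. CONCLUSION AND OUTLOOK

For $d\ge3$ the regularizations (1.2) and (1.3) lie in the closure of the family of problems that they approximate. In the plane we have obtained (1.2) exactly only for $g=0$. For constant $g>0$ we obtain a comparable penalty, and we do not know whether (1.2) and (1.3) themselves can be reached.

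It would also be of interest to remove the separation of the inclusions in Corollary 4.3, and to describe the negligible sets for $d\ge3$. Lemma 3.7 shows that connections by polar sets play a role there.

## APPENDIX

### A – Analytic capacity

For compact $K\subset\mathbb C$, $\operatorname{cap}(K)$ is the supremum of $|\varphi'(\infty)|$ over all $\varphi$ that are analytic off $K$, with $|\varphi|\le1$ and $\varphi(\infty)=0$. Here $\varphi'(\infty)=\lim_{z\to\infty}z\varphi(z)$. We use the following facts [9].

- The supremum is attained.
- $\operatorname{cap}(K)$ is the infimum of $\operatorname{cap}(D)$ over regular sets $D$ with $K\subset\operatorname{int}D$.
- A connected set satisfies $\operatorname{diam}K\le4\operatorname{cap}(K)$.
- A disc of radius $r$ has capacity $r$, and a segment of length $l$ has capacity $l/4$.

The Cauchy transform is $\mathcal C\nu(z)=\int(z-y)^{-1}d\nu(y)$. It satisfies $\bar\partial\,\mathcal C\nu=\pi\nu$.

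### B – Tolsa's theorem

**Theorem B** (Tolsa [17, Thm. 1.1]). *There is an absolute constant $A$ such that every compact $K\subset\mathbb C$ carries a positive measure $\nu$ with $|\mathcal C\nu|\le1$ a.e. in $\mathbb C$ and $\operatorname{cap}(K)/A\le\nu(K)\le\operatorname{cap}(K)$.*

### C – Convergence of subharmonic functions

**Theorem C** ([13, Thm. 3.2.13]). *If subharmonic functions converge in $L^1_{\rm loc}(\Omega)$, then their gradients converge in $L^1_{\rm loc}(\Omega)$.*
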